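# Instance-Optimal Smoothing for MAP Inference in Multi-class Log-supermodular Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing makes the relaxed MAP problem of a log-supermodular model accessible to Frank-Wolfe, at the price of an approximation error. For $N$ variables, $L$ labels and entropy smoothing of strength $\epsilon$, Zhang (2015) bounds this error by $\epsilon N\log L$. We first show that for every submodular energy the worst case over unary potentials is exactly $\epsilon N\,W((L-1)/e)$, where $W$ is the Lambert function. Entropy smoothing therefore never adapts to the energy.

Our main result determines, up to a universal constant, the smallest error of any smooth convex surrogate for a given energy. At Frank-Wolfe curvature $C$ above an explicit threshold, it is $\omega^2/C$, where $\omega$ is a Gaussian width of the base polytope. The optimum is attained by a separable regularizer whose weights can be found in randomized polynomial time. At the convergence rate guaranteed for entropy smoothing, the factor $N\log L$ becomes $O(N)$ for every energy and every number of labels, and $O(\log N)$ for coverage energies with a bounded number of groups.

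## 1 Introduction

Multi-class log-supermodular models describe higher-order interactions among $N$ variables with $L$ labels through a submodular energy (Zhang, 2015; Zhang et al., 2015). Their MAP problem is relaxed to minimizing the Lovász extension $f$ over a product of simplices. Zhang (2015) subtracts $\epsilon$ times the entropy and solves the dual by Frank-Wolfe. The curvature is at most $D_2^2/\epsilon$, where $D_2$ is the Euclidean diameter of the base polytope. Theorem 1 of that thesis states that the smoothed optimum $w^\star(\epsilon)$ satisfies

$$f(w^\star(\epsilon))-f(w^\star(0))\le \epsilon N\log L, \tag{1.1}$$

and its proof supplies a modular example with error $\frac12\epsilon N\log(L-1)$. This leaves open the true constant, and whether a better smoothing can avoid the factor $N\log L$.

Three lines of work bear on these questions. The first refines the analysis of entropy. For a linear objective on one simplex, Lu et al. (2024) obtain the constant $W((L-1)/e)$. For linear programs the error eventually decays exponentially in $1/\epsilon$ (Cominetti & San Martín, 1994; Weed, 2018), which Lee et al. (2020) apply to MAP inference. These rates depend on a gap between vertex values and are not uniform in the unary potentials.

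The second line smooths the objective itself, by a dual regularizer (Nesterov, 2005) or by random perturbation (Duchi et al., 2012). Both have been applied to Lovász extensions (Stobbe & Krause, 2010; Chakrabarty et al., 2023) and combined with Frank-Wolfe (Lan, 2013). The usual Euclidean analysis removes $\log L$ but keeps the factor $N$.

The third line asks for optimal smoothings. For the maximum function, a logarithmic loss is necessary and sufficient (Epasto et al., 2020; Samakhoana & Grimmer, 2025). For general convex bodies, the best regularizer is governed by a supremum over martingales (Pisier, 1975; Srebro et al., 2011), and the construction of Gatmiry et al. (2025) takes time exponential in the dimension.

In this paper we find the optimal smoothing, up to a constant, for each individual submodular energy. The supremum over martingales is replaced by one Gaussian vector with independent coordinates. The key step is a separable upper bound on the Lovász extension, which we obtain from an exchange argument on the variances of that vector.

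**Contributions.**

- The exact form of Equation (1.1). For every energy, the worst-case error of entropy smoothing is $\epsilon N\,W((L-1)/e)$ (Theorem 1).
- A smoothing with the same curvature bound $D_2^2/\epsilon$ and error $O(\epsilon\,d(F))$. The effective dimension $d(F)$ is at most $N/4$ and can be logarithmic in $N$ (Theorem 2(i)).
- A matching lower bound for every energy and every smooth convex surrogate, with constants independent of $N$, $L$ and the energy (Theorem 2(ii)).
- A randomized polynomial-time construction of the smoothing (Claim 4).

## 2 Preliminaries: submodularity and curvature

Let $N\ge1$, $L\ge2$ and $n=NL$. The ground set $V$ consists of the pairs $a=(i,j)$ of a variable and a label. The block $V_i$ contains the pairs of variable $i$, and $x_i$ is the restriction of $x\in\mathbb R^V$ to it. We write $\odot,\vee,\wedge$ for the coordinatewise product, maximum and minimum, and $x^\pm=(\pm x)\vee0$.

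Throughout, $F:2^V\to\mathbb R$ is submodular with $F(\emptyset)=0$. Its base polytope and Lovász extension are

$$B(F)=\{s: s(V)=F(V),\ s(A)\le F(A)\ \ \forall A\subseteq V\},\qquad f(x)=\max_{s\in B(F)}\langle s,x\rangle .$$

We use the following standard facts (Fujishige, 2005; Bach, 2013). The greedy algorithm finds a maximizing vertex, $f(\mathbf 1_A)=F(A)$, and

$$f(x+t\mathbf 1)=f(x)+tF(V),\qquad f(x\vee y)+f(x\wedge y)\le f(x)+f(y), \tag{2.1}$$

$$f(x)=f(x^+)+f(-x^-),\qquad f(x^+)=\int_0^\infty F(\{a:x_a>t\})\,dt. \tag{2.2}$$

Let $D_1$ and $D_2$ be the $\ell_1$ and $\ell_2$ diameters of $B(F)$. The function $G(A)=F(A)+F(V\setminus A)-F(V)$ is submodular and nonnegative. Its Lovász extension is the even function

$$h(x)=f(x)+f(-x)=\max_{s,s'\in B(F)}\langle s-s',x\rangle\le\min\{D_2\|x\|_2,\ D_1\|x\|_\infty\}. \tag{2.3}$$

Let $\Delta=\{w\ge0:\sum_jw_{i,j}=1\ \forall i\}$. Given unary potentials $c\in\mathbb R^V$, the relaxed MAP problem minimizes $f+\langle c,\cdot\rangle$ over $\Delta$. The suboptimality of $w\in\Delta$ is

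$$\operatorname{gap}_c(w)=f(w)+\langle c,w\rangle-\min_{u\in\Delta}\big(f(u)+\langle c,u\rangle\big).$$

Entropy smoothing returns

$$w_c^\star(\epsilon)=\operatorname*{argmin}_{w\in\Delta}\ f(w)+\langle c,w\rangle+\epsilon\sum_{a\in V}w_a\log w_a , \tag{2.4}$$

so the left side of Equation (1.1) is $\operatorname{gap}_0(w_0^\star(\epsilon))$.

A *surrogate* is any differentiable convex function $g$ on $\Delta$, used in place of $f$. Its error is

$$\operatorname{err}(g)=\sup\Big\{\operatorname{gap}_c(w):\ c\in\mathbb R^V,\ w\in\operatorname*{argmin}_{\Delta}\big(g+\langle c,\cdot\rangle\big)\Big\}.$$

The bound (1.1) is uniform in $c$ in the same sense. Without this uniformity, a surrogate could simply encode the solution.

With $B_g(y,w)=g(y)-g(w)-\langle\nabla g(w),y-w\rangle$, the curvature of $g$ is

$$C_g=\sup_{w,u\in\Delta,\ 0<\gamma\le1}\ \frac{2}{\gamma^2}\,B_g\big(w+\gamma(u-w),w\big).$$

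After $k\ge1$ steps, Frank-Wolfe minimizes $g+\langle c,\cdot\rangle$ to within $2C_g/(k+2)$ (Jaggi, 2013, Theorem 1). Hence, if $g-f$ takes values in an interval of length $\eta$, the iterates $w^{(k)}$ satisfy

$$\operatorname{err}(g)\le\eta,\qquad \operatorname{gap}_c(w^{(k)})\le\eta+\frac{2C_g}{k+2}. \tag{2.5}$$

## 3 The width of a log-supermodular model

### 3.1 Definition

Let $Z$ be a standard Gaussian vector in $\mathbb R^V$. We give each variable one unit of variance to distribute among its labels, and define the *width*

$$\omega=\omega(F)=\max_{q\in\Delta}\ \mathbb E f(\sqrt q\odot Z). \tag{3.1}$$

Unary potentials do not change $\omega$. A modular energy is already smooth, so except in Theorem 1 we assume that $F$ is not modular. Then $\omega>0$ and $D_2>0$, and we call $d(F)=\omega^2/D_2^2$ the *effective dimension*.

**Claim 1.** *For every number of labels, $\omega^2\le\min\{\tfrac14ND_2^2,\ D_1^2\log(1+N)\}$.*

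*Proof.* Let $X=\sqrt q\odot Z$. By symmetry $2\,\mathbb Ef(X)=\mathbb Eh(X)$, so Equation (2.3) applies. The first bound follows from $\mathbb E\|X\|_2\le\sqrt N$. For the second, convexity of the exponential gives

$$\mathbb E e^{\|X\|_\infty^2/4}\le1+\sum_aq_a\,\mathbb E\big(e^{Z_a^2/4}-1\big)=1+(\sqrt2-1)N .$$

Jensen's inequality then gives $\mathbb E\|X\|_\infty\le2\sqrt{\log(1+N)}$. □

### 3.2 Examples

Both examples are among the model families of Zhang (2015).

**Group coverage.** Let $F(A)$ count how many of $m$ disjoint groups meet $A$, where each group has at least two elements. Then $B(F)$ is a product of $m$ simplices, so $D_1=D_2^2=2m$. Claim 1 gives $d(F)\le2m\log(1+N)$.

**Potts energy.** Let $f(w)=\frac12\sum_{(i,k)\in E}\lambda_{i,k}\sum_j|w_{i,j}-w_{k,j}|$ with $\lambda\ge0$. In Equation (3.1), an edge contributes $\lambda_{i,k}(2\pi)^{-1/2}\sum_j\sqrt{q_{i,j}+q_{k,j}}$, which is largest for uniform $q$. Thus $\omega=\sqrt{L/\pi}\sum_E\lambda_{i,k}$. On a grid with unit weights we have $D_2^2\le16NL$, so $d(F)=\Theta(N)$.

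## 4 Smoothed MAP inference

### 4.1 Formulation

Let $\phi(t)=e^{t^2}-1$ and let $\psi$ be its convex conjugate. For a probability vector $p\in\mathbb R^N$, put $\Phi_p(x)=\sum_ip_i\sum_j\phi(x_{i,j})$. We call a pair $(p,\Lambda)$ with $\Lambda>0$ *admissible* if

$$h(x)\le\Lambda\big(2+\Phi_p(x)\big)\qquad\forall x\in\mathbb R^V. \tag{4.1}$$

Given an admissible pair, any $s^0\in B(F)$ and a strength $\mu>0$, we define

$$g(w)=\max_{s\in B(F)}\ \langle s,w\rangle-\mu R(s),\qquad R(s)=\sum_ip_i\sum_j\psi\!\left(\frac{s_{i,j}-s^0_{i,j}}{\Lambda p_i}\right). \tag{4.2}$$

If $p_i=0$, Equation (4.1) forces $h(e_a)=0$ for $a\in V_i$. Then $s_i$ is constant on $B(F)$, and we omit the block from $R$. Equation (4.2) follows the scheme of Nesterov (2005); our contribution is the choice of $R$.

**Claim 2.** *Let $(p,\Lambda)$ be admissible, $C>0$ and $\mu=14\Lambda^2/C$. Then $g$ is a surrogate with $C_g\le C$ and $0\le f-g\le28\Lambda^2/C$.*

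*Proof.* For $s\in B(F)$ we have $R(s)=\sup_x\{\langle s-s^0,x\rangle/\Lambda-\Phi_p(x)\}$. By Equations (2.3) and (4.1), $0\le R(s)\le2$. Hence $0\le f-g\le2\mu$.

The map $\phi'$ is an increasing bijection of $\mathbb R$. At $z=\phi'(t)$ we have $\psi(z)=t\phi'(t)-\phi(t)$ and $\psi''(z)=1/\phi''(t)>0$. Therefore

$$\frac1{\psi''(z)}-4\psi(z)=(6-4t^2)e^{t^2}-4\le4\sqrt e-4<3 .$$

The Hessian of $R$ is diagonal. If $z_a$ denotes the argument of $\psi$ for $a\in V_i$, the reciprocal of the corresponding entry is $m_a=\Lambda^2p_i/\psi''(z_a)\le\Lambda^2p_i(3+4\psi(z_a))$.

Fix $v\in\Delta-\Delta$. Since $\|v_i\|_2^2\le2$ and $|v_a|\le1$, at every $s\in B(F)$ we have

$$\sum_am_av_a^2\le\Lambda^2\big(6+4R(s)\big)\le14\Lambda^2 .$$

Cauchy-Schwarz and Taylor's formula now give, for all $s,s'\in B(F)$,

$$R(s')\ge R(s)+\langle\nabla R(s),s'-s\rangle+\frac{\langle s'-s,v\rangle^2}{28\Lambda^2}.$$

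As $R$ is strictly convex on $B(F)$, the maximizer $s$ at $w$ is unique and $\nabla g(w)=s$. It satisfies $\langle w-\mu\nabla R(s),s'-s\rangle\le0$. Writing $r=\langle s'-s,v\rangle$, we obtain

$$\langle s',w+\gamma v\rangle-\mu R(s')\le g(w)+\gamma\langle s,v\rangle+\gamma r-\frac{\mu r^2}{28\Lambda^2}.$$

Maximizing over $r$ gives $B_g(w+\gamma v,w)\le7\Lambda^2\gamma^2/\mu=C\gamma^2/2$. □

Uniform weights already achieve the orders of magnitude in Claim 1.

**Claim 3.** *The weights $p_i=1/N$ are admissible with $\Lambda=\min\{D_2\sqrt{N/8},\ \tfrac12D_1\sqrt{\log(1+N)}\}$.*

*Proof.* Write $\Phi=\Phi_p(x)$. Then $\|x\|_2^2\le N\Phi\le N(2+\Phi)^2/8$. Moreover,

$$\|x\|_\infty^2\le\log(1+N\Phi)\le\max\{1,\Phi\}\log(1+N)\le\tfrac14(2+\Phi)^2\log(1+N).$$

Both bounds follow from Equation (2.3). □

### 4.2 Algorithms

**Inference with Frank-Wolfe.** Algorithm 1 runs Frank-Wolfe over $\Delta$ on the surrogate (4.2). By Claim 2 and Equation (2.5), its output satisfies $\operatorname{gap}_c(w)\le15\Lambda/\sqrt{K+2}$.

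> **Algorithm 1** Smoothed MAP inference
>
> 1. Input $F$, $c$, an admissible pair $(p,\Lambda)$ and $K\ge1$.
> 2. Set $C=\Lambda\sqrt{14(K+2)}$ and $\mu=14\Lambda^2/C$. Pick $w\in\Delta$.
> 3. For $k=0,\dots,K-1$:
>    - compute $s=\operatorname{argmax}_{s\in B(F)}\langle s,w\rangle-\mu R(s)$;
>    - for each $i$, let $u_i$ indicate a label minimizing $s_{i,j}+c_{i,j}$;
>    - set $w\leftarrow w+\frac2{k+2}(u-w)$.
> 4. Return $w$.

Computing $s$ is a separable convex problem over $B(F)$, which divide-and-conquer solves with $O(n)$ submodular minimizations (Bach, 2013, §9.1). The soft-move-making algorithm of Zhang (2015) uses the same kind of step, but it costs more than the single greedy call in that work's Frank-Wolfe algorithm. Some increase is necessary for an iteration count logarithmic in $N$. Methods that only see greedy vertices need $\Omega(N)$ of them to minimize submodular functions on $N$ elements with values in $\{-1,0,1\}$ (Chakrabarty et al., 2017).

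**Computing the weights.** Near-optimal weights can be found by local search. The proof is in Appendix A.4.

**Claim 4.** *A randomized algorithm using $\operatorname{poly}(n)$ evaluations of $F$, Gaussian samples and arithmetic operations returns, with probability at least $0.99$, an admissible pair with $\Lambda\le7\omega$.*

**Few labels.** For bounded $L$, Gaussian convolution is a simpler alternative, whose gradient is an average of greedy vertices. The trace argument below is the one Abernethy et al. (2014) use for the maximum function.

**Claim 5.** *Let $C>0$ and $\rho=2\,\mathbb Ef(Z)/C$. The surrogate $g(w)=\mathbb Ef(w+\rho Z)$ has $C_g\le C$ and $\operatorname{err}(g)\le2L\omega^2/C$.*

*Proof.* By Equation (2.1), the Hessian $H$ of $g$ has zero row sums and nonpositive off-diagonal entries. So for $\|v\|_\infty\le1$,

$$v^THv=\sum_{a<b}|H_{ab}|(v_a-v_b)^2\le2\operatorname{tr}H.$$

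Gaussian integration by parts gives $\operatorname{tr}H=\mathbb E\langle\nabla f(w+\rho Z),Z\rangle/\rho\le\mathbb Ef(Z)/\rho$, because $\nabla f\in B(F)$ almost everywhere. Thus $C_g\le C$. Finally, $0\le g-f\le\rho\,\mathbb Ef(Z)$, and uniform $q$ in Equation (3.1) shows $\mathbb Ef(Z)\le\sqrt L\,\omega$. □

### 4.3 Accuracy-efficiency trade-off

We first settle the error of entropy smoothing. Let $\kappa_L=W((L-1)/e)$, that is, the positive solution of $\kappa e^{\kappa+1}=L-1$.

**Theorem 1.** *For every submodular $F$ and every $\epsilon>0$,*

$$\max_{c\in\mathbb R^V}\ \operatorname{gap}_c\big(w_c^\star(\epsilon)\big)=\epsilon N\kappa_L .$$

*In particular, $\log L$ in Equation (1.1) can be replaced by $\kappa_L$, and by no smaller number.*

The proof is in Appendix A.1. We have $\kappa_L=\log L-\log\log L-1+o(1)$. For the 21 labels in the experiments of Zhang (2015), $\kappa_L\approx1.55$ while $\log L\approx3.04$. Since $\kappa_2\approx0.278<\frac12\log2$, the value $\frac12\epsilon N\log L$ announced in that work's Theorem 1 is not always attainable. The value $\frac12\epsilon N\log(L-1)$ in its proof is correct.

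Theorem 1 shows that the factor $N$ is present for every energy. Our main theorem identifies what the energy itself requires.

**Theorem 2.** *Let $F$ be submodular and not modular, with width $\omega$, and let $C>0$.*

*(i) There is an admissible pair with $\Lambda=6\omega$. With $\mu=14\Lambda^2/C$, the surrogate (4.2) satisfies*

$$C_g\le C,\qquad\operatorname{err}(g)\le1008\,\frac{\omega^2}{C}.$$

*(ii) If $C\ge\omega L\sqrt{\log n}$, then every surrogate $g$ with $C_g\le C$ satisfies*

$$\operatorname{err}(g)\ge\frac1{512}\,\frac{\omega^2}{C}.$$

The proof is in Appendices A.2 and A.3. We have not optimized the constants.

To compare with Equation (1.1), take $C=D_2^2/\epsilon$. All rows below then have the same Frank-Wolfe guarantee $2D_2^2/(\epsilon(k+2))$ on their smoothed problems.

| Smoothing | Error for any energy | Coverage with $m$ groups |
|---|---|---|
| Entropy (Zhang, 2015) | $\le\epsilon N\log L$ | $\le\epsilon N\log L$ |
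| Entropy (Theorem 1) | $=\epsilon N\kappa_L$ | $=\epsilon N\kappa_L$ |
| Equation (4.2), uniform weights | $\le\epsilon\min\{3.5N,\ 7(D_1/D_2)^2\log(1+N)\}$ | $\le14\,\epsilon m\log(1+N)$ |
| Equation (4.2), weights of Theorem 2 | $O(\epsilon\,d(F))$ | $O(\epsilon m\log(1+N))$ |

For small $\epsilon$, no surrogate improves on the order $\epsilon\,d(F)$ for any energy. In particular, the linear dependence on $N$ is unavoidable for the grid Potts model, whereas for coverage it is caused by the entropy.

Part (ii) concerns surrogates of $f$. The entropy scheme smooths the dual problem instead, and the table compares with it through its published curvature bound, which need not be tight. Like Equation (1.1), all our bounds concern the relaxation and not its integrality gap.

## 5 Conclusion

We determined the exact worst-case error of entropy smoothing for multi-class log-supermodular models and found that it is the same for all energies. We then showed that the best trade-off between error and curvature for a given energy is its squared width, up to a universal constant. A separable regularizer with one weight per variable attains this trade-off.

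**Future work.** Theorem 2(ii) covers large curvature. For strong smoothing the boundary of $\Delta$ matters, and we expect a localized width to be needed. It would also be useful to find the instance-optimal replacement for the entropy in Equation (2.4), and to test Algorithm 1 on segmentation problems.

## A Appendix

### A.1 Proof of Theorem 1

We reduce the problem to the linear case, where the constant is the one in Lu et al. (2024).

*Proof.* Write $\kappa=\kappa_L$. The function $t\mapsto(t-\kappa)e^{-t}$ is maximized at $t=\kappa+1$. So if $z\in\mathbb R^L$ has a zero entry, then $\sum_j(z_j-\kappa)e^{-z_j}\le-\kappa+(L-1)e^{-\kappa-1}=0$. Equivalently,

$$\frac{\sum_jz_je^{-z_j}}{\sum_je^{-z_j}}\le\kappa, \tag{A.1}$$

with equality when all other entries equal $\kappa+1$.

By the minimax theorem, $w$ is the unique solution of Equation (2.4) if and only if some $s\in B(F)$ satisfies

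$$\langle s,w\rangle=f(w),\qquad w_{i,j}\propto e^{-(s_{i,j}+c_{i,j})/\epsilon}\ \text{ in each block}. \tag{A.2}$$

Every $u\in\Delta$ has $f(u)+\langle c,u\rangle\ge\langle s+c,u\rangle\ge\sum_i\min_j(s_{i,j}+c_{i,j})$. Put $\epsilon z_{i,j}=s_{i,j}+c_{i,j}-\min_k(s_{i,k}+c_{i,k})$. Then Equation (A.1) gives $\operatorname{gap}_c(w)\le\epsilon\langle z,w\rangle\le\epsilon N\kappa$.

For equality, let $u\in\Delta$ assign label 1 to every variable, and choose $s\in B(F)$ with $\langle s,u\rangle=f(u)$. Set $z=(\kappa+1)(\mathbf 1-u)$ and $c=\epsilon z-s$, and define $w\in\Delta$ by $w_{i,j}\propto e^{-z_{i,j}}$. Then $w$ is a positive multiple of $u$ plus a multiple of $\mathbf 1$, so $f(w)=\langle s,w\rangle$ by Equation (2.1). Thus Equation (A.2) holds and $w=w_c^\star(\epsilon)$. The unsmoothed objective equals $\epsilon\langle z,w\rangle=\epsilon N\kappa$ at $w$, and $0$ at $u$. □

### A.2 Proof of Theorem 2(i)

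Define $\Omega(\sigma)=\mathbb Eh(\sigma\odot Z)$. This function is sublinear and even in each coordinate, and hence nondecreasing on $\mathbb R^V_+$. By Equation (2.2), $h(x)=h(x^+)+h(x^-)$, so $\Omega(\sigma)=2\,\mathbb Eh(\sigma\odot Z^+)$ for $\sigma\ge0$. Equation (2.1) then gives

$$\Omega(\sigma\vee\sigma')+\Omega(\sigma\wedge\sigma')\le\Omega(\sigma)+\Omega(\sigma')\qquad\forall\sigma,\sigma'\ge0. \tag{A.3}$$

Call $\sigma\ge0$ *feasible* if $\|\sigma_i\|_2\le1$ for all $i$. The maximum of $\Omega$ over feasible vectors is $2\omega$.

Fix a feasible $\sigma$. Let $\hat s(x)$ be the greedy vertex of $B(G)$ at $x$, with ties broken by a fixed order, and put $y=\mathbb E[Z\odot\hat s(\sigma\odot Z)]$. Then $\langle y,\sigma'\rangle\le\Omega(\sigma')$ for all $\sigma'$, with equality at $\sigma$. Define

$$\beta_a=y_a\sigma_a,\qquad\alpha_i=\sum_{a\in V_i}\beta_a,\qquad\text{so that}\quad\sum_i\alpha_i=\Omega(\sigma).$$

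Let $\sigma^a$ be $\sigma$ with coordinate $a$ set to zero. Then $\beta_a\ge\Omega(\sigma)-\Omega(\sigma^a)\ge0$.

For $a\in V_i$ and $\theta\in[0,\pi/2]$, the *exchange* $\sigma^{a,\theta}$ sets coordinate $a$ to $\sin\theta$ and multiplies the other coordinates of $V_i$ by $\cos\theta$. It is again feasible.

**Lemma 1.** *Let $\sigma$ be feasible and $\delta\ge0$. If $\Omega(\sigma^{a,\theta})\le\Omega(\sigma)+\delta$ for all $a$ and $\theta$, then for all $x\in\mathbb R^V$,*

$$h(x)\le6\,\Omega(\sigma)+3n\delta+3\sum_i(\alpha_i+\delta)\sum_j\phi(x_{i,j}).$$

*Proof.* Define

$$\ell_a(t)=\mathbb Eh(\sigma^a\odot Z+te_a)-\Omega(\sigma^a).$$

This function is convex and even, and $\ell_a(0)=0$. So it is nonnegative and nondecreasing in $|t|$.

*Step 1: a separable bound.* This step adapts the usual correlation gap argument (Calinescu et al., 2007; Agrawal et al., 2010). For $t>0$ let $A_t=\{b:\sigma_bZ_b>t\}$, and put

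$$\lambda_a(t)=\mathbb E\big[G(A_t\cup\{a\})-G(A_t\setminus\{a\})\big].$$

By Equation (2.2), $\ell_a(t)=\int_0^t\lambda_a(r)\,dr$ for $t\ge0$. In particular $\lambda_a\ge0$ almost everywhere.

Let $S\subseteq V$. The vector $\mathbb E\mathbf 1_{S\cup A_t}$ equals $1$ on $S$ and lies in $[0,\frac12]$ elsewhere. Since $G\ge0$, Jensen's inequality and Equation (2.2) give

$$\mathbb EG(S\cup A_t)\ge h(\mathbb E\mathbf 1_{S\cup A_t})\ge\tfrac12G(S),$$

which is a case of the sampling lemma of Buchbinder et al. (2014). On the other hand, submodularity and independence give, for almost every $t$,

$$\mathbb EG(S\cup A_t)\le\mathbb EG(A_t)+\sum_{a\in S}\Pr(a\notin A_t)\,\lambda_a(t)\le\mathbb EG(A_t)+\sum_{a\in S}\lambda_a(t).$$

Take $S=\{a:x_a>t\}$ and integrate over $t>0$. Since $\int_0^\infty\mathbb EG(A_t)\,dt=\Omega(\sigma)/2$, we get $h(x^+)\le\Omega(\sigma)+2\sum_a\ell_a(x_a^+)$. Adding the same bound for $x^-$ yields

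$$h(x)\le2\,\Omega(\sigma)+2\sum_a\ell_a(x_a). \tag{A.4}$$

*Step 2: exchanging variance.* Let $a\in V_i$ and $r=\sin\theta$, and put $\sigma'=\sigma^{a,\theta}-re_a$. Then $\sigma^{a,\theta}\vee\sigma^a=\sigma^a+re_a$ and $\sigma^{a,\theta}\wedge\sigma^a=\sigma'$. By Equation (A.3) and the hypothesis,

$$\begin{aligned}\mathbb E\ell_a(rZ_a)&=\Omega(\sigma^a+re_a)-\Omega(\sigma^a)\le\Omega(\sigma^{a,\theta})-\Omega(\sigma')\\&\le\delta+\langle y,\sigma-\sigma'\rangle=\delta+\beta_a+(1-\cos\theta)(\alpha_i-\beta_a).\end{aligned}$$

Since $1-\cos\theta\le r^2$, it follows that

$$\mathbb E\ell_a(rZ_a)\le\delta+\min\{\beta_a+r^2\alpha_i,\ \alpha_i\}\qquad\forall r\in[0,1]. \tag{A.5}$$

*Step 3: from averages to values.* We show that

$$\ell_a(t)\le\beta_a+\delta+(\alpha_i+\delta)\,\phi(3t/2)\qquad\forall t\in\mathbb R. \tag{A.6}$$

If $t^2\le2/\pi$, take $r=|t|\sqrt{\pi/2}$, so that $\mathbb E|rZ_a|=|t|$. Jensen's inequality and Equation (A.5) give $\ell_a(t)\le\delta+\beta_a+\frac\pi2t^2\alpha_i$. This suffices because $\frac\pi2t^2\le\phi(3t/2)$.

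If $t^2\ge2/\pi$, we use

$$\Pr(|Z_a|\ge|t|)=\sqrt{2/\pi}\int_0^\infty e^{-(|t|+u)^2/2}\,du\ge\sqrt{2/\pi}\int_0^\infty e^{-t^2-u^2}\,du=\frac{e^{-t^2}}{\sqrt2}.$$

Markov's inequality and Equation (A.5) with $r=1$ give $\ell_a(t)\le\sqrt2\,e^{t^2}(\alpha_i+\delta)$. The function $e^{-t^2}\phi(3t/2)=e^{5t^2/4}-e^{-t^2}$ increases in $t^2$ and exceeds $1.6>\sqrt2$ at $t^2=2/\pi$. This proves Equation (A.6).

Finally, insert Equation (A.6) into Equation (A.4) at the point $2x/3$, use $\sum_a\beta_a=\Omega(\sigma)$, and multiply by $3/2$. □

*Proof of Theorem 2(i).* Let $\sigma$ maximize $\Omega$ among feasible vectors. Lemma 1 applies with $\delta=0$ and $\Omega(\sigma)=2\omega$. For $p_i=\alpha_i/(2\omega)$ it reads $h\le6\omega(2+\Phi_p)$, so $(p,6\omega)$ is admissible. Claim 2 and Equation (2.5) give $C_g\le C$ and $\operatorname{err}(g)\le28\cdot36\,\omega^2/C$. □

### A.3 Proof of Theorem 2(ii)

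We test the surrogate on a random walk, following the classical link between smoothness and martingales (Pisier, 1975). The first lemma shows that the width remains visible within the affine hull of $\Delta$. The second extends the curvature bound to all directions in $\Delta-\Delta$.

**Lemma 2.** *Let $q$ attain the maximum in Equation (3.1), and let $P$ subtract from each block its mean. Then $\mathbb Ef(P(\sqrt q\odot Z))\ge(1-L^{-1/2})\,\omega$.*

*Proof.* We have $\sqrt q\odot Z=P(\sqrt q\odot Z)+Z'/L$, where $Z'$ is constant on each block and its $N$ values are independent standard Gaussians. By subadditivity it suffices to show $\mathbb Ef(Z')\le\sqrt L\,\omega$.

For a fixed $x$ and disjoint sets $A,A'$, put $\chi(t,t')=f(x+t\mathbf 1_A+t'\mathbf 1_{A'})$. Equation (2.1) gives $\chi(t,t)+\chi(t',t')\le\chi(t,t')+\chi(t',t)$. For independent standard Gaussians $t,t'$ this implies $\mathbb E\chi(t,t)\le\mathbb E\chi(t,t')$. Starting from $Z$ and merging the coordinates of each block one at a time, we obtain $\mathbb Ef(Z')\le\mathbb Ef(Z)\le\sqrt L\,\omega$. □

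**Lemma 3.** *Let $C_g\le C$, $w\in\Delta$, $v\in\Delta-\Delta$ and $0<2t\le\min_aw_a$. Then $B_g(w+tv,w)\le2Ct^2$.*

*Proof.* Write $v=u-u'$ with $u,u'\in\Delta$. By the definition of curvature, $B_g(w+2t(u-w),w)\le2Ct^2$.

For $r\in[-2t,0)$, the point $w(r)=w+r(u'-w)$ lies in $\Delta$. A step from $w(r)$ towards $u'$ of size $\gamma=|r|/(1+|r|)$ reaches $w$, so $B_g(w,w(r))\le Cr^2/2$. Hence the slope $m(r)=(g(w(r))-g(w))/r$ satisfies

$$m'(r)=B_g(w,w(r))/r^2\le C/2,\qquad m(0^-)=\langle\nabla g(w),u'-w\rangle .$$

It follows that $B_g(w(-2t),w)=2t\big(m(0^-)-m(-2t)\big)\le2Ct^2$.

The point $w+tv$ is the midpoint of $w+2t(u-w)$ and $w(-2t)$, and $B_g(\cdot,w)$ is convex. □

*Proof of Theorem 2(ii).* Let $\eta=\operatorname{err}(g)$ and $\bar w=\mathbf 1/L$. Every $w\in\Delta$ minimizes $g+\langle c,\cdot\rangle$ for $c=-\nabla g(w)$. Therefore

$$f(w)-f(\bar w)\le\eta+\langle\nabla g(w),w-\bar w\rangle .$$

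Let $Y$ be a centered random vector with $\bar w+2Y\in\Delta$, and take $w=\bar w+Y$. The left side equals $f(Y)$ by Equation (2.1). By convexity, the inner product is at most $g(\bar w+2Y)-g(\bar w+Y)$, and $\mathbb Eg(\bar w+Y)\ge g(\bar w)$. Thus

$$\mathbb Ef(Y)\le\eta+\mathbb Eg(\bar w+2Y)-g(\bar w). \tag{A.7}$$

We now construct $Y$. Take $q$ as in Lemma 2. Let $v$ have independent blocks $v_i=\pm(e_j-\mathbf 1/L)$, with a uniform sign and an independent label $j\sim q_i$. Then $v\in\Delta-\Delta$, $\|v\|_\infty\le1$, and $v$ is centered with covariance $P\operatorname{diag}(q)P$.

Put $\rho=\omega/(64C)$, and let $T$ be so large that $\rho/\sqrt T\le1/(8L)$. Let $X_k$ be $\rho/\sqrt T$ times the sum of the first $k$ terms in a sequence of independent copies of $v$. Let $\tau$ be the first $k\le T$ with $\|X_k\|_\infty>1/(4L)$, or $T$ if there is none. Then $Y=X_\tau$ is centered and $\bar w+2Y\in\Delta$.

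For $k<\tau$, all entries of $\bar w+2X_k$ are at least $1/(2L)$. So Lemma 3 applies to each step with $t=2\rho/\sqrt T$. The linear terms have mean zero, and summing gives

$$\mathbb Eg(\bar w+2Y)-g(\bar w)\le8C\rho^2. \tag{A.8}$$

It remains to bound $\mathbb Ef(Y)$ from below. By Jensen's inequality, $\mathbb Ef(X_k)$ is nonnegative and nondecreasing in $k$. Given the walk up to time $\tau$, the difference $X_T-Y$ is a fresh walk of length $T-\tau$. Hence $\mathbb Ef(X_T-Y)\le\Pr(\tau<T)\,\mathbb Ef(X_T)$.

The assumption on $C$ gives $\rho\le1/(64L\sqrt{\log n})$. The maximal Azuma-Hoeffding inequality and a union bound give

$$\Pr(\tau<T)\le2n\exp\!\Big(-\frac1{32L^2\rho^2}\Big)\le2n^{-127}\le\frac18 .$$

By subadditivity, $\mathbb Ef(Y)\ge\frac78\,\mathbb Ef(X_T)$.

As $T\to\infty$, $X_T$ converges in law to $\rho P(\sqrt q\odot Z)$, with bounded second moments. Since $f$ is Lipschitz, Lemma 2 gives

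$$\liminf_{T\to\infty}\mathbb Ef(Y)\ge\tfrac78\big(1-2^{-1/2}\big)\rho\omega\ge\tfrac14\rho\omega .$$

Together with Equations (A.7) and (A.8), this yields $\eta\ge\frac14\rho\omega-8C\rho^2=\omega^2/(512C)$. □

### A.4 Proof of Claim 4

*Proof.* Let $M=\max_aG(\{a\})$ and $\xi=M/(100n)$. Since $\Omega(e_a)=\sqrt{2/\pi}\,G(\{a\})$ and $\Omega$ is sublinear, we have $M\le3\omega$ and $2\omega\le nM$. Sublinearity also gives

$$|\Omega(\sigma)-\Omega(\sigma')|\le2\omega\max_i\|\sigma_i-\sigma_i'\|_2 .$$

So restricting $\theta$ to a grid of mesh $1/(100n^2)$ lowers the best value of an exchange by at most $\xi$.

Start from $\sigma=0$. Estimate $\Omega$ to accuracy $\xi$ at $\sigma$ and at all its grid exchanges. If some estimated gain exceeds $3\xi$, make that exchange and repeat. When the estimates are accurate, each exchange gains more than $\xi$, so there are at most $100n^2$ of them; we abort otherwise. At termination Lemma 1 applies with $\delta=6\xi$.

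Next, estimate each $\alpha_i$ to accuracy $\xi$ by $\hat\alpha_i$, and return

$$b_i=\hat\alpha_i+(6L+1)\xi,\qquad p_i=\frac{b_i}{\sum_kb_k},\qquad\Lambda=3\sum_ib_i .$$

We have $b_i\ge\alpha_i+L\delta$ and $\sum_ib_i\ge\Omega(\sigma)+n\delta$, so the pair is admissible by Lemma 1. Moreover, $\Lambda\le3(2\omega+7n\xi)\le7\omega$.

Each estimated quantity is the mean of a random variable that one greedy call computes and that is bounded in absolute value by $M\|Z\|_1$. Its variance is at most $n^2M^2$. By Chebyshev's inequality and a union bound, polynomially many fresh samples per estimate make all estimates accurate with probability at least $0.99$. □
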